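# Slow Linear Learning on a Continuum of Responses and the Nash Bargaining Solution

Claude

*Autonomous unpublished manuscript*

The purpose of this paper is to determine how two subjects come to divide a prize when each learns according to Suppes's linear model for a continuum of responses [1]. We show that if learning is slow, and the smearing densities are narrow, symmetric, positive and log-concave, then the subjects approach one particular division from all bounded positive initial densities. This division is the Nash bargaining solution, with bargaining powers proportional to the widths of the two smearing distributions. The ratio of the learning rates plays no part.

The experiment we have in mind is Nash's demand game [2], repeated over a sequence of trials. On each trial subject $i$ sets a pointer at a position $x_i$, his demand. If the two demands are compatible, he is rewarded with probability $u_i(x_i)$. Otherwise neither subject is rewarded. In the *division case*, compatibility means $x_1+x_2\le 1$. More generally it means $x_2\le g(x_1)$ for a concave decreasing frontier $g$. A subject sees only his own pointer and his own reward, and need not know that he has a partner.

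Let $\sigma_i$ be the standard deviation of the smearing distribution of subject $i$. Under the axioms stated below, with learning rates that are sufficiently small for the given widths or that decrease suitably, we obtain three results.

First, in the division case there is a single pair of asymptotic response distributions, whatever the widths (Theorem 2).

Second, as the widths tend to zero in a fixed ratio, the asymptotic demands concentrate at the point of the frontier where

$$\sigma_1\frac{u_1'(x_1)}{u_1(x_1)}=\sigma_2\frac{u_2'(x_2)}{u_2(x_2)}\tag{1}$$

(Theorem 4). In the division case this point maximizes the weighted Nash product $u_1(x_1)^{\sigma_1}u_2(x_2)^{\sigma_2}$. If the pointers are instead calibrated in reward probability and the widths are equal, it is the solution of Kalai and Smorodinsky [3].

Third, in the division case the asymptotic probability $D$ of disagreement obeys, in the same limit, the law

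$$D\sim\gamma\left(\sigma_i\frac{u_i'(x_i)}{u_i(x_i)}\right)^{2/3},\qquad \gamma\approx 0.437,\tag{2}$$

and the rescaled response distributions tend to an Airy distribution (Theorems 3 and 4). Neither the constant nor the limit distribution depends on the form of the smearing densities. Equation 2 explains Equation 1: there is only one probability of disagreement, and it must satisfy the law for both subjects.

Whether simple conditioning leads to the solutions of game theory was a central question of Suppes and Atkinson [4]. For bargaining, the finite linear model does not single out a solution. Its slow-learning limit is the replicator equation [5], for which every exact division with positive shares is locally stable. In a single population that equation also has stable inefficient mixtures of greedy and modest demands [6]. Simulated reinforcement learners who invent new demands likewise become trapped [7]. The spread of reinforcement to neighboring responses appears in the simulations of Roth and Erev [8], and a related diffusion term is studied in [9].

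Selection theorems are known for other kinds of behavior. Young [10] and Binmore, Samuelson and Young [11] obtain Nash solutions from perturbed best replies to observed play. Hwang and Rey-Bellet [12] treat logit choice. Nax [13] obtains nearly equal division from a payoff-based rule that prescribes the direction in which demands are adjusted. We know of no earlier theorem that selects a bargaining solution globally from the linear reinforcement rule.

Some of our tools are borrowed. The iteration from extreme states follows Milgrom and Roberts [14], although we apply it to response densities in the likelihood ratio order. The translation argument for uniqueness is adapted from the theory of global games [15]. Airy profiles are familiar in models of mutation and selection along a linear gradient of fitness [16].

## Axioms

Responses range over the real line. Throughout, $i$ is 1 or 2 and $j=3-i$.

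The experimenter chooses a concave function $g$ on the line, with $g(0)=1$ and $g(1)=0$, whose slopes lie between $-\Lambda$ and $-1/\Lambda$ for some $\Lambda\ge1$. We put $g_1=g$ and $g_2=g^{-1}$. Thus $g_2$ has the same properties, and the demands *agree* when $x_j\le g_i(x_i)$.

He also chooses reward functions $u_i$ that vanish outside $(0,1]$. On $(0,1]$ we require that $u_i$ be continuously differentiable with values in $(0,1]$, that $u_i(0+)=0$, and that

$$a_i=u_i'/u_i$$

be positive and strictly decreasing. The last condition holds, for instance, if $u_i$ is concave there with positive derivative. Note that $u_i$ is log-concave and that $a_i(0+)=\infty$.

Let $A_{i,n}$ be the response of subject $i$ on trial $n$. Let $E_{i,n}$ be 1 if he is rewarded on that trial and 0 otherwise.

**Axiom B1.** *Given the preceding trials, $A_{1,n}$ and $A_{2,n}$ are independent, with densities $r_{1,n}$ and $r_{2,n}$. The initial densities $r_{i,1}$ are bounded and positive.*

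**Axiom B2.** *Given the preceding trials and the two responses, the probability that $E_{i,n}=1$ is $u_i(A_{i,n})$ if the demands agree, and 0 otherwise.*

**Axiom B3.** *The smearing density $k_i$ is positive, symmetric about 0, and log-concave, with variance $\sigma_i^2$.*

**Axiom B4.** $\quad r_{i,n+1}(x)=(1-\theta_{i,n}E_{i,n})\,r_{i,n}(x)+\theta_{i,n}E_{i,n}\,k_i(x-A_{i,n}).$

On a rewarded trial, Axiom B4 is Axiom C3 of [1], with the subject's own response as the point of reinforcement. On an unrewarded trial nothing changes. The extension of the model to experiments that report only success or failure is due to Suppes and Zinnes [17]. The normal, logistic and two-sided exponential densities satisfy Axiom B3.

We consider two kinds of learning rates in $(0,1)$. *Constant rates* are numbers $\theta_{i,n}=\theta_i$. *Decreasing rates* are determined by the trials preceding trial $n$ and satisfy, almost surely,

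$$\sum_n\theta_{i,n}=\infty,\qquad\sum_n\theta_{i,n}^2<\infty .$$

## Reduction to a Pair of Integral Equations

For positive densities $r_1,r_2$ with distribution functions $R_1,R_2$, define

$$w_i(x)=u_i(x)R_j(g_i(x)),\qquad \lambda_i=\int w_ir_i,\qquad T_i(r_i,r_j)=\frac{k_i*(w_ir_i)}{\lambda_i}.$$

Here $w_i(x)$ is the probability that demand $x$ is rewarded, and $\lambda_i$ is the overall probability of reward. We call $(r_1,r_2)$ a *stationary pair* if

$$\lambda_ir_i(x)=\int_0^1k_i(x-y)\,u_i(y)\,R_j(g_i(y))\,r_i(y)\,dy\qquad(i=1,2).\tag{3}$$

These are nonlinear analogues of the asymptotic equations of [1].

Write $\tau_bf(x)=f(x-b)$. For nonnegative functions write $f_1\preceq f_2$ if

$$f_1(x')f_2(x)\le f_1(x)f_2(x')\quad\text{whenever }x<x'.$$

For positive functions this says that $f_2/f_1$ is nondecreasing, and the relation is then transitive. We use the following standard facts [18, 19].

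(i) Two such relations may be multiplied, and the relation survives pointwise limits. The functions below a given function form a convex set, as do those above it.

(ii) If $f$ is log-concave and $b\ge0$, then $f\preceq\tau_bf$.

(iii) If $f_1\preceq f_2$ are densities and $k$ is a log-concave density, then $k*f_1\preceq k*f_2$. The distribution functions satisfy $F_1\preceq F_2$ and $F_1\ge F_2$.

(iv) Products, convolutions and distribution functions of log-concave densities are log-concave.

Since $g_i$ is decreasing, (i) and (iii) give

$$r_i\preceq \tilde r_i\ \text{ and }\ \tilde r_j\preceq r_j\quad\Longrightarrow\quad T_i(r_i,r_j)\preceq T_i(\tilde r_i,\tilde r_j).\tag{4}$$

Since $g_i$ is concave, (iv) shows that $T_i$ takes log-concave pairs to log-concave densities.

Let $\mathcal K_i$ be the set of densities $k_i*\alpha$, where $\alpha$ is a probability measure on $[0,1]$. The map $\alpha\mapsto k_i*\alpha$ is continuous from the weak topology to the $L^1$, $L^2$ and uniform norms. Hence $\mathcal K_i$ is compact and convex, and the three norms give it the same topology. Every value of $T_i$ lies in $\mathcal K_i$. By (i) and (ii), every $r\in\mathcal K_i$ satisfies $k_i\preceq r\preceq\tau_1k_i$.

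Starting from $\underline r_i^{\,1}=k_i$ and $\bar r_i^{\,1}=\tau_1k_i$, define

$$\underline r_i^{\,m+1}=T_i(\underline r_i^{\,m},\bar r_j^{\,m}),\qquad \bar r_i^{\,m+1}=T_i(\bar r_i^{\,m},\underline r_j^{\,m}).\tag{5}$$

By Equation 4 and induction, the lower sequence increases, the upper sequence decreases, and $\underline r_i^{\,m}\preceq\bar r_i^{\,m}$. The distribution functions are therefore monotone in $m$, and by compactness the densities converge to limits $\underline r_i\preceq\bar r_i$. The limits are log-concave. Since $T_i$ is continuous, $(\bar r_1,\underline r_2)$ and $(\underline r_1,\bar r_2)$ are stationary. We call them the *extreme pairs*, and put

$$\mathcal C_i=\{r\in\mathcal K_i:\ \underline r_i\preceq r\preceq\bar r_i\}.$$

Distances between densities are taken in $L^2$.

**THEOREM 1.** *Every stationary pair lies in $\mathcal C_1\times\mathcal C_2$. Moreover:*

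*(a) For each $\delta>0$ and each pair of initial densities there are $\theta_0,t_0>0$ such that, for constant rates $\theta_1,\theta_2\le\theta_0$,*

$$\mathbb E\,\operatorname{dist}(r_{i,n},\mathcal C_i)^2\le\delta\quad\text{for all }n\ge t_0/\min(\theta_1,\theta_2).$$

*(b) For decreasing rates, $\operatorname{dist}(r_{i,n},\mathcal C_i)\to0$ almost surely.*

PROOF. Let $\mathcal C_i^0$ be the convex hull of $\mathcal K_i$ and $r_{i,1}$. For $m\ge1$ let

$$\mathcal C_i^m=\{r\in\mathcal K_i:\ \underline r_i^{\,m}\preceq r\preceq\bar r_i^{\,m}\}.$$

These sets are compact, convex and nested, and their intersection lies in $\mathcal C_i$. By Equation 4, $T_i$ maps $\mathcal C_i^m\times\mathcal C_j^m$ into $\mathcal C_i^{m+1}$. This proves the first assertion.

By compactness, any neighborhood of $\mathcal C_i$ contains $\mathcal C_i^m$ for large $m$. It therefore suffices to prove (a) and (b) for each $\mathcal C_i^m$, which we do by induction. The case $m=0$ is immediate, since $r_{i,n}$ never leaves $\mathcal C_i^0$.

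On the compact set $\mathcal C_i^0\times\mathcal C_j^0$, the map $T_i$ is uniformly continuous and $\lambda_i$ has a positive lower bound $\lambda_0$. Write $T_{i,n}$ and $\lambda_{i,n}$ for their values on trial $n$. The axioms give

$$r_{i,n+1}=(1-\theta_{i,n}\lambda_{i,n})r_{i,n}+\theta_{i,n}\lambda_{i,n}T_{i,n}+\theta_{i,n}\zeta_{i,n},\tag{6}$$

where $\zeta_{i,n}$ has bounded norm and has mean zero given the preceding trials.

For (a), let $e_i^m(n)=\operatorname{dist}(r_{i,n},\mathcal C_i^m)^2$. By uniform continuity, for every $\eta>0$ there is a $C_\eta$ such that

$$\operatorname{dist}(T_{i,n},\mathcal C_i^{m+1})^2\le\eta+C_\eta\,[e_1^m(n)+e_2^m(n)].\tag{7}$$

Compare $r_{i,n+1}$ with the point of $\mathcal C_i^{m+1}$ nearest to its conditional mean. The last term of Equation 6 adds at most $C\theta_i^2$ to the expected squared distance. Since squared distance from a convex set is a convex function, we obtain

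$$\mathbb E e_i^{m+1}(n+1)\le(1-\theta_i\lambda_0)\,\mathbb E e_i^{m+1}(n)+\theta_i\big\{\eta+C_\eta\mathbb E[e_1^m(n)+e_2^m(n)]+C\theta_i\big\}.$$

By the inductive hypothesis, for small rates the expression in braces is at most $3\eta$ from some trial $n_0$ of order $1/\min(\theta_1,\theta_2)$ onward. Then

$$\mathbb E e_i^{m+1}(n)\le C\exp[-\theta_i\lambda_0(n-n_0)]+3\eta/\lambda_0,$$

which completes the induction.

For (b), the martingale $\sum_n\theta_{i,n}\zeta_{i,n}$ converges almost surely. Indeed, it is bounded in mean square when stopped before $\sum\theta_{i,n}^2$ exceeds any given number. Let $z_n=\sum_{l\ge n}\theta_{i,l}\zeta_{i,l}$, so that $z_n\to0$. Equation 6 becomes

$$r_{i,n+1}+z_{n+1}=(1-\theta_{i,n}\lambda_{i,n})(r_{i,n}+z_n)+\theta_{i,n}\lambda_{i,n}(T_{i,n}+z_n).$$

By Equation 7 and the inductive hypothesis, the distance of $T_{i,n}+z_n$ from $\mathcal C_i^{m+1}$ tends to zero. Since this set is convex and $\sum_n\theta_{i,n}\lambda_{i,n}=\infty$, so does the distance of $r_{i,n}+z_n$. Q.E.D.

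In the division case the two extreme pairs coincide.

**THEOREM 2.** *If $g(x)=1-x$, there is exactly one stationary pair $(r_1,r_2)$, and $\mathcal C_i=\{r_i\}$. In particular, for decreasing rates $r_{i,n}\to r_i$ almost surely.*

PROOF. The relations

$$\bar r_1\preceq\tau_b\underline r_1,\qquad\bar r_2\preceq\tau_b\underline r_2\tag{8}$$

hold for $b=1$. Let $b$ be the least nonnegative number for which they hold, and suppose that $b>0$. Fix $i$ and put

$$\bar\psi(x)=\bar r_i(x)\underline R_j(1-x),\qquad\underline\psi(x)=\underline r_i(x)\bar R_j(1-x).$$

These functions are positive. They are also continuously differentiable, because $k_i'$ is integrable and each stationary density is the convolution of $k_i$ with a bounded function. Equation 8, with (i) and (iii), gives $\bar\psi\preceq\tau_b\underline\psi$.

For $b/2\le t<b$ and $t<x\le1$, the logarithmic derivative of $\tau_t(u_i\underline\psi)/(u_i\bar\psi)$ is

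$$[a_i(x-t)-a_i(x)]+[(\log\underline\psi)'(x-t)-(\log\bar\psi)'(x)].$$

The first bracket is at least the minimum of $a_i(x-b/4)-a_i(x)$ on $[b/2,1]$, which is positive. The second converges uniformly to a nonnegative function as $t\to b$. Hence for $t$ sufficiently near $b$ the ratio increases on $(t,1]$.

It follows that $u_i\bar\psi\preceq\tau_t(u_i\underline\psi)$, since the left side of the defining inequality vanishes unless $t<x<x'\le1$. Convolving with $k_i$ and using stationarity, we get $\bar r_i\preceq\tau_t\underline r_i$. This holds for both $i$, contrary to the choice of $b$. Thus $b=0$ and $\bar r_i=\underline r_i$, and the rest follows from Theorem 1. Q.E.D.

## Stationary Distributions for Narrow Smearing

We now fix densities $\kappa_i$ of variance 1 that satisfy Axiom B3, and numbers $s_i>0$, and put

$$k_i(x)=\frac1{\sigma_i}\kappa_i\Big(\frac x{\sigma_i}\Big),\qquad\sigma_i=s_i\varepsilon,\qquad \ell=\varepsilon^{2/3}.$$

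In this section we replace the conditions $g(0)=1$ and $g(1)=0$ by the weaker condition $g(1)<1$. The construction of the extreme pairs is unaffected.

Consider a log-concave stationary pair. Let $X_1,X_2$ be independent with these densities, and let $D=P(X_2>g(X_1))$. The function $w_i$ is strictly log-concave on $(0,1]$ and tends to 0 at 0. It therefore has a unique maximizer $\xi_i$, the *best demand*.

Let $\operatorname{Ai}$ be the Airy function. Up to a factor, it is the only solution of $f''(y)=yf(y)$ that is integrable at $+\infty$. Let $-\omega\approx-2.338$ be its largest zero, and put

$$Z=\int_{-\omega}^\infty\operatorname{Ai}(y)\,dy,\qquad\gamma=\frac{\operatorname{Ai}'(-\omega)}{2^{1/3}Z}\approx0.437.$$

**THEOREM 3.** *Consider a sequence of log-concave stationary pairs with $\varepsilon\to0$ and $\xi_i\to x_i>0$ for $i=1,2$. Then $x_2=g(x_1)$. If*

$$L_i=\big(\sigma_i^2/2a_i(x_i)\big)^{1/3},$$

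*then $(\xi_i-X_i)/L_i$ converges in law to the distribution with density $\operatorname{Ai}(y-\omega)/Z$ on $y>0$. Finally,*

$$\limsup\frac{D}{(\sigma_ia_i(x_i))^{2/3}}\le\gamma,\tag{9}$$

*and the ratio converges to $\gamma$ if $x_i<1$.*

Three observations are needed. First, Equation 3 and the symmetry of $k_i$ give

$$\lambda_i\,\mathbb Ef(X_i)=\mathbb E\big[w_i(X_i)\,(k_i*f)(X_i)\big]\tag{10}$$

for bounded or nonnegative $f$.

Second, let $I$ be an interval with center $x_0$. Let $\phi(x)=\cos(\pi(x-x_0)/|I|)$ on $I$, and let $\phi=0$ elsewhere. Then

$$k_i*\phi\ge(1-5\sigma_i^2/|I|^2)\,\phi.\tag{11}$$

To see this, it suffices to show that $\tfrac12[\phi(x+t)+\phi(x-t)]\ge(1-\pi^2t^2/2|I|^2)\phi(x)$ for $x\in I$, and to integrate against $k_i(t)$. For $|t|\le|I|$ the inequality follows from the addition formula, since $\phi$ dominates the cosine within distance $3|I|/2$ of $x_0$. For larger $|t|$ its right side is nonpositive.

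Third, put $Q_i=1-R_i$ and $h_i=r_i/R_i$, and let $m_i$ be the median of $X_i$. By (iv), $R_i$ and $Q_i$ are log-concave. Thus $h_i$ is nonincreasing and $r_i/Q_i$ is nondecreasing. Both equal $2r_i(m_i)$ at $m_i$, and consequently $\max r_i\le2r_i(m_i)$.

PROOF OF THEOREM 3. The letters $c$ and $C$ denote positive constants independent of $\varepsilon$, and all estimates are for small $\varepsilon$. With one-sided derivatives where necessary,

$$(\log w_i)'(x)=a_i(x)-|g_i'(x)|\,h_j(g_i(x)).\tag{12}$$

Both factors of the last product are nondecreasing in $x$. Put $y_j=g_i(\xi_i)$. The conditions for a maximum at $\xi_i$ give

$$h_j(y_j)\le C,\qquad\text{and}\qquad h_j(y_j)\ge c\ \text{ if }\xi_i<1.\tag{13}$$

*Step 1. Responses lie near the set of almost best demands.* On $I=[\xi_i-\ell,\xi_i]$ we have

$$w_i\ge w_i(\xi_i)\,u_i(\xi_i-\ell)/u_i(\xi_i)\ge(1-C\ell)\,w_i(\xi_i).$$

Since $\sigma_i^2=s_i^2\ell^3$, Equations 10 and 11 yield

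$$(1-C\ell)\,w_i(\xi_i)\le\lambda_i\le w_i(\xi_i).\tag{14}$$

Now take $f(x)=e^{tx}$ in Equation 10, where $t=\pm B/\ell$ and $1\le B\le\ell^{-1/4}$. A log-concave density has exponential tails, and $\sigma_it\to0$. Hence $k_i*f\le(1+\sigma_i^2t^2)f$, and for a suitable constant $C_1$,

$$\mathbb E\left[\Big(1-\frac{w_i(X_i)}{w_i(\xi_i)}\Big)e^{tX_i}\right]\le C_1B^2\ell\;\mathbb Ee^{tX_i}<\infty.$$

Let $I_i(B)$ be the interval on which $w_i\ge(1-2C_1B^2\ell)\,w_i(\xi_i)$. It contains $\xi_i$ and lies in $(0,1]$. The last inequality shows that

$$\mathbb E[e^{tX_i};X_i\notin I_i(B)]\le\mathbb E[e^{tX_i};X_i\in I_i(B)].$$

Using both signs of $t$, we conclude that

$$P\big(\operatorname{dist}(X_i,I_i(B))>y\big)\le2e^{-By/\ell}\qquad(y\ge0).\tag{15}$$

*Step 2. The intervals $I_i(1)$ have length $O(\ell)$.* Suppose not. Passing to a subsequence and renumbering, we may assume that $J=|I_1(1)|\ge|I_2(1)|$ and $J/\ell\to\infty$. Let $x'<x''$ trisect $I_1(1)$.

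The concave function $\log w_1$ varies by $O(\ell)$ on this interval, so its right derivatives at $x'$ and $x''$ tend to zero. By Equation 12, $a_1(x')-a_1(x'')\to0$. Since $a_1$ is strictly decreasing, $J\to0$, and so $x'$ and $x''$ tend to $x_1$.

The product in Equation 12 therefore tends to $a_1(x_1)>0$ at both points. Put $y=g(x'')$ and $y'=g(x')$. As both factors of the product are nondecreasing,

$$y'-y\ge cJ,\qquad h_2(y)\le C,\qquad h_2(y')/h_2(y)\to1.\tag{16}$$

By Equation 15, $X_2$ lies with probability at least $1/2$ in an interval of length $2J$. Thus $M=r_2(m_2)\ge c/J\to\infty$. Since $h_2\ge2M$ to the left of $m_2$, we have $y>m_2$.

To the right of $m_2$, the density must fall to $M/e$ within distance $e/M$. Beyond the point where it does so, concavity makes the slope of $\log r_2$ at most $-M/e$. The point $y$ lies in this region, since $r_2(y)\le h_2(y)\le C$. Therefore

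$$\frac{h_2(y')}{h_2(y)}\le\frac{r_2(y')}{r_2(y)}\le\exp[-M(y'-y)/e]\le e^{-c},$$

contrary to Equation 16.

It now follows from Equation 15 that

$$P(|X_i-\xi_i|>(C+y)\ell)\le2e^{-y},\qquad|m_i-\xi_i|\le C\ell,\qquad r_i(m_i)\ge c/\ell.\tag{17}$$

Combining this with Equation 13 and the third observation, we get

$$y_j>m_j,\qquad Q_j(y_j)\le\frac{r_j(y_j)}{2r_j(m_j)}\le C\ell,\qquad r_j(y_j)\ge c\ \text{ if }\xi_i<1.\tag{18}$$

*Step 3. The pair of best demands is within $O(\ell)$ of the frontier.* The numbers $y_1-\xi_1$ and $y_2-\xi_2=g(\xi_1)-g(y_1)$ have the same sign and comparable size. By Equations 17 and 18 they are at least $-C\ell$, so that $x_2\le g(x_1)$. Since $g(1)<1$, we may assume after renumbering that $x_2<1$.

Put $\Gamma=y_1-\xi_1$, and suppose that $\Gamma/\ell\to\infty$ along a subsequence. By Equations 17 and 18 and log-concavity, $r_1\ge c$ on $[m_1,y_1]$. Hence

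$$P(X_1>\xi_1+3\Gamma/4)\ge c\Gamma/4>\ell.\tag{19}$$

We claim that $I_1(B)$ does not extend beyond $\xi_1+\Gamma/2$ when $B=\ell^{-\beta/2}$, for a suitable constant $\beta\in(0,1/2]$. This is clear if $\xi_1+\Gamma/2\ge1$.

Otherwise $\xi_1<1$, so $r_2(y_2)\ge c$. For $\xi_1+\Gamma/4\le x\le\xi_1+\Gamma/2$ we have $m_2\le g(x)\le y_2-c\Gamma$, while $y_2-m_2\le C\Gamma$. Interpolating $\log r_2$ between $m_2$ and $y_2$ gives

$$h_2(g(x))\ge r_2(g(x))\ge c\ell^{-\beta}$$

for some constant $\beta\in(0,1/2]$. By Equation 12, $\log w_1$ falls by at least $c\Gamma\ell^{-\beta}$ over this range of $x$. The ratio of this quantity to $B^2\ell=\ell^{1-\beta}$ tends to infinity, which proves the claim.

Equation 15 now bounds the probability in Equation 19 by $2\exp(-\ell^{-\beta/2})$, which is less than $\ell$. This contradiction shows that $|\Gamma|\le C\ell$. Hence

$$x_2=g(x_1),\qquad 0<y_j-m_j\le C\ell\quad(j=1,2).\tag{20}$$

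*Step 4. Each subject faces a sharp boundary.* Fix $i$, and write $\xi=\xi_i$, $a=a_i(x_i)$ and $s=s_i$. Define the nondecreasing function

$$H(v)=\begin{cases}Q_j(g_i(\xi+\ell v))&\text{if }\xi+\ell v\le1,\\ 1&\text{otherwise.}\end{cases}$$

We show that for each fixed $v$,

$$H(v)/\ell\to0\ \text{ if }v<0,\qquad H(v)/\ell\to\infty\ \text{ if }v>0.\tag{21}$$

The function $\log 2Q_j$ is concave and decreasing, and it vanishes at $m_j$. Consequently, if $y\le m_j+C\ell$ and $y'\ge y+c\ell$, then

$$2Q_j(y')\le(2Q_j(y))^{1+c/C}.\tag{22}$$

For $y>m_j$ this follows from concavity, and for $y\le m_j$ it follows from $2Q_j(y)\ge1$.

For $v<0$, take $y=y_j$ and $y'=g_i(\xi+\ell v)$. Equations 18, 20 and 22 give $H(v)=o(\ell)$.

For $v>0$, we may assume $\xi+\ell v\le1$. Since $w_i(\xi+\ell v/2)\le w_i(\xi)\le u_i(\xi)$,

$$H(v/2)\ge1-\frac{u_i(\xi)}{u_i(\xi+\ell v/2)}\ge cv\ell.$$

Equation 22, with $y=g_i(\xi+\ell v)$ and $y'=g_i(\xi+\ell v/2)$, now gives $H(v)/\ell\to\infty$.

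*Step 5. The limiting equation.* Let $\tilde u$ equal $u_i$ on $(-\infty,1]$, and continue it along its tangent beyond 1. Put

$$V=(X_i-\xi)/\ell,\qquad U=\tilde u(X_i)/u_i(\xi).$$

Then $w_i(X_i)=u_i(\xi)\,U\,(1-H(V))$. By Equation 17, the tails of $V$ are uniformly exponential. Also $|U-1|\le C\ell|V|$, and so $U=1+a\ell V+o(\ell)$ in the mean. By Equations 14 and 18, $\lambda_i=u_i(\xi)(1-\mu_\varepsilon\ell)$ with $\mu_\varepsilon$ bounded.

Let $f$ be bounded with four bounded derivatives. On the scale of $V$ the smearing variance is $s^2\ell$, so smearing turns $f$ into

$$\bar f=f+\tfrac12s^2\ell f''+O(\ell^2).$$

Equation 10 reads

$$(1-\mu_\varepsilon\ell)\,\mathbb Ef(V)=\mathbb E[U\bar f(V)]-\mathbb E[UH(V)\bar f(V)].$$

The choice $f=1$ shows that $\mathbb E[UH(V)]=O(\ell)$. We may therefore replace $U\bar f$ by $f$ in the last term with error $o(\ell)$. Indeed, $U\to1$ uniformly on $|V|\le\ell^{-1/2}$, and the complementary event contributes $o(\ell)$. Thus

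$$\ell^{-1}\mathbb E[H(V)f(V)]=\mathbb E\big[\tfrac12s^2f''(V)+(aV+\mu_\varepsilon)f(V)\big]+o(1).\tag{23}$$

Pass to a subsequence along which $\mu_\varepsilon\to\mu$, $\ell^{-1}\mathbb EH(V)\to d$, and the law of $V$ converges to a probability measure $\rho$. For $v>0$,

$$P(V>v)\le\mathbb EH(V)/H(v)\to0,$$

so $\rho$ is carried by $(-\infty,0]$.

Now let $\delta>0$, and apply Equation 23 to a nonnegative $f$ that is 0 below $\delta/2$ and 1 above $\delta$. This gives $\mathbb E[H(V);V>\delta]=o(\ell)$. By Equation 21, $\mathbb E[H(V);V<-\delta]=o(\ell)$ as well. Hence for every $f$ the left side of Equation 23 tends to $d\,f(0)$. In the sense of distributions, with $\delta_0$ the unit mass at 0,

$$\tfrac12s^2\rho''+(av+\mu)\rho=d\,\delta_0.\tag{24}$$

Since $\rho''$ is locally a finite measure, $\rho$ has a continuous density. This density vanishes on $[0,\infty)$.

On the negative half-line, substitute $v=-by$, where $b=(s^2/2a)^{1/3}=L_i/\ell$. Equation 24 becomes $\rho_{yy}=(y-\mu/ab)\rho$. By integrability, $\rho$ is a multiple of $\operatorname{Ai}(y-\mu/ab)$. It vanishes at $y=0$ and has no change of sign for $y>0$, so $\mu/ab=\omega$. Thus

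$$\rho(v)=\frac{\operatorname{Ai}(-v/b-\omega)}{bZ}\qquad(v<0).$$

The jump of $\rho'$ at 0 gives

$$d=\frac{s^2\operatorname{Ai}'(-\omega)}{2b^2Z}=\gamma(sa)^{2/3}.$$

These limits do not depend on the subsequence, so they hold along the whole sequence. Finally,

$$D\le\mathbb EH(V)\le D+P(X_i>1).$$

If $x_i<1$, the last probability is $o(\ell)$ by Equation 17. Since $d\ell=\gamma(\sigma_ia)^{2/3}$, the assertions about $D$ follow. Q.E.D.

## Derivation of the Bargaining Solution

We restore the conditions $g(0)=1$ and $g(1)=0$. The function $s_1a_1(x)-s_2a_2(g(x))$ decreases continuously and strictly from $+\infty$ to $-\infty$ on $(0,1)$. Thus exactly one point $(x_1^*,x_2^*)$ of the frontier satisfies Equation 1. In the division case it maximizes the strictly concave function $\sigma_1\log u_1(x)+\sigma_2\log u_2(1-x)$, and so it is the weighted Nash solution.

**THEOREM 4.** *For every $\delta>0$ there is an $\varepsilon_0>0$ such that (a) and (b) hold for each $\varepsilon<\varepsilon_0$ and all bounded positive initial densities.*

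*(a) There are $\theta_0,t_0>0$, which may depend on $\delta$, $\varepsilon$ and the initial densities, such that for constant rates $\theta_1,\theta_2\le\theta_0$,*

$$P(|A_{i,n}-x_i^*|>\delta)\le\delta\quad\text{for all }n\ge t_0/\min(\theta_1,\theta_2),\tag{25}$$

*and*

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^NP(\text{agreement on trial }n)\ge1-\delta.\tag{26}$$

*(b) For decreasing rates, almost surely*

$$\limsup_{n\to\infty}\int_{|x-x_i^*|>\delta}r_{i,n}(x)\,dx\le\delta.$$

*Moreover, as $\varepsilon\to0$, both extreme pairs satisfy the conclusions of Theorem 3 with $x_i=x_i^*$. In particular, in the division case the unique stationary pair obeys Equation 2.*

PROOF. Theorem 3 does not apply if a best demand tends to zero. We avoid this possibility by comparison with a game in which the prize is slightly larger.

Fix $\delta<1-x_1^*$, and choose $\eta>0$ so that $g(x_1^*+\delta)+\eta<x_2^*$. A superscript $\eta$ will refer to the game with frontier $g+\eta$. We claim that

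$$\bar r_1\preceq\bar r_1^{\,\eta},\qquad\tau_{-\eta}\underline r_2^{\,\eta}\preceq\underline r_2.\tag{27}$$

Subtracting $\eta$ from every response of subject 2 turns the enlarged game into the original game with $u_2$ replaced by $\tau_{-\eta}u_2$. By (ii), $\tau_{-\eta}u_2\preceq u_2$. The relations in Equation 27 hold for the starting densities of Equation 5, since $\tau_{-\eta}k_2\preceq k_2$. By (i) and (iii) they are preserved at each iteration, and hence they hold in the limit.

In the enlarged game $g_i^\eta(0)>1$ for both $i$. Choose $x^0\in(0,1)$ with $g_i^\eta(x^0)>1$. Every density in $\mathcal K_j$ has at least half its mass below 1, and so

$$u_i(\xi_i^\eta)\ge w_i^\eta(x^0)\ge u_i(x^0)/2.$$

The best demands are thus bounded away from zero. Also $g^\eta(1)=\eta<1$. Theorem 3 therefore applies to $(\bar r_1^{\,\eta},\underline r_2^{\,\eta})$ along any sequence $\varepsilon\to0$ for which the best demands converge. Their limit $(x_1,x_2)$ satisfies $x_2=g(x_1)+\eta$, and the two distributions concentrate there.

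Suppose that $x_1\ge x_1^*+\delta$. Then $x_2<x_2^*<1$, so the ratio in Equation 9 converges to $\gamma$ for subject 2. Comparison with Equation 9 for subject 1 gives $s_2a_2(x_2)\le s_1a_1(x_1)$. But

$$s_2a_2(x_2)>s_2a_2(x_2^*)=s_1a_1(x_1^*)>s_1a_1(x_1).$$

Hence $x_1<x_1^*+\delta$, and $x_2-\eta>g(x_1^*+\delta)$. By Equation 27 and (iii),

$$\bar R_1(x_1^*+\delta)\to1,\qquad\underline R_2(g(x_1^*+\delta))\to0.$$

Here $\delta$ may be arbitrarily small, and the subjects may be interchanged. It follows that both $\underline r_i$ and $\bar r_i$ concentrate at $x_i^*$. By (iii), so do all members of $\mathcal C_i$, uniformly. The mass of a bounded interval is a Lipschitz function of the density in $L^2$, so Equation 25 and part (b) follow from Theorem 1.

For either extreme pair we now have $w_i(x_i^*/2)\to u_i(x_i^*/2)>0$. Its best demands are therefore bounded away from zero. By Theorem 3, their only possible limit is $(x_1^*,x_2^*)$. This proves the final assertion of the theorem.

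It remains to prove Equation 26. Take $\delta$ small, and let $\phi$ be the function of Equation 11 for

$$I=[x_1^*-2\Lambda\delta,\ x_1^*-\Lambda\delta].$$

Take $\varepsilon$ so small that $5\sigma_1^2\le\delta|I|^2$. On $I$ we have $g\ge x_2^*+\delta$. By compactness of $\mathcal C_1^0$, the numbers $\Phi_n=\int\phi\,r_{1,n}$ lie between two positive constants. Axiom B4 gives

$$\Phi_{n+1}/\Phi_n=1+\theta_1E_{1,n}\big[(k_1*\phi)(A_{1,n})/\Phi_n-1\big].$$

Use Equations 11 and 25, together with the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. For large $n$ we obtain

$$\mathbb E\log\Phi_{n+1}-\mathbb E\log\Phi_n\ge\theta_1\big[(1-\delta)^2u_1(x_1^*-2\Lambda\delta)-P(E_{1,n}=1)\big]-C'\theta_1^2,$$

where $C'$ does not depend on the rates or on $n$. The partial sums of the left side are bounded. Hence

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^NP(E_{1,n}=1)\ge(1-\delta)^2u_1(x_1^*-2\Lambda\delta)-C'\theta_1.$$

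On the other hand, by Equation 25, for large $n$

$$P(E_{1,n}=1)\le u_1(x_1^*+\delta)\,P(\text{agreement on trial }n)+\delta.$$

Choose $\theta_0\le\delta/C'$. The last two inequalities then bound the left side of Equation 26 from below by a quantity that tends to 1 as $\delta\to0$. Applying this with a sufficiently small number in place of $\delta$ gives Equation 26. Q.E.D.

## Some Numerical Examples

*Example 1. Linear Rewards.* In the division case with $u_i(x)=x$,

$$x_i^*=\frac{\sigma_i}{\sigma_1+\sigma_2},\qquad D\sim\gamma(\sigma_1+\sigma_2)^{2/3}.$$

The subject who generalizes more broadly takes the larger share, even if he learns much more slowly than his partner. For $\sigma_1=0.002$ and $\sigma_2=0.001$, the leading terms give shares $2/3$ and $1/3$, a probability of disagreement of $0.009$, and scales $L_1=0.011$ and $L_2=0.0055$.

In [1] the smearing distribution is postulated to be independent of the reinforcement schedule. If this postulate extends to the present experiment, the widths can be estimated from each subject alone, and these predictions contain no free parameter.

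*Example 2. Power Rewards.* In the division case with $u_i(x)=x^{p_i}$ and $p_i>0$,

$$x_1^*=\frac{p_1\sigma_1}{p_1\sigma_1+p_2\sigma_2}.$$

With equal widths, a subject with a square-root reward function obtains one third against a subject with a linear one. Doubling his smearing width restores equal division.

*Example 3. Two Calibrations of One Problem.* Let a share $z$ of the prize give subject 1 the reward probability $z$, and subject 2 the reward probability $(\sqrt{1+24z}-1)/4$. Suppose that the widths are equal on whichever scale the pointers use.

If the pointers are calibrated in shares, the subjects approach the Nash solution. The reward probabilities are approximately $0.604$ and $0.560$.

If the pointers are calibrated in reward probability, then $u_i(x)=x$, and $g_2(x)=1-(x+2x^2)/3$ on $[0,1]$, continued along its tangents outside. Equation 1 reduces to $x_1=x_2$, and both reward probabilities are approximately $0.581$. Each subject obtains the same fraction of his greatest possible payoff, which is the Kalai–Smorodinsky solution. In this model, then, the choice between the two classical solutions is made by the scale on which reinforcement spreads.

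## Further Results for Groups and for Cumulative Reinforcement

Consider a finite group with equally many subjects of types 1 and 2. A subject of type $i$ has reward function $u_i$ and smearing density $k_i$, but his own learning rates and initial density. On each trial all subjects are paired across types, by any rule that depends only on the preceding trials. Each pair obeys Axioms B1–B4.

**THEOREM 5.** *The convergence assertions of Theorems 1 and 2, Equation 25, and Theorem 4(b) hold for every member of the group, with the conditions on the rates extended to all members. If $u_1=u_2$, $k_1=k_2$ and $g_1=g_2$, the pairing need not respect types.*

PROOF. Carry out the induction of Theorem 1 for all subjects together. Equation 6 holds with the current partner's density in $T_{i,n}$ and $\lambda_{i,n}$. Equation 7 holds with the sum on its right taken over the whole group. Nothing else in the proof refers to the partner. In the symmetric case, Equation 5 gives $\mathcal C_1^m=\mathcal C_2^m$ for $m\ge1$, so any subject may serve as a partner. The remaining assertions follow from Theorem 1 as before. Q.E.D.

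In particular, a single group of like subjects dividing a prize, with slow learning and narrow smearing, approaches equal division from all bounded positive initial densities. The stable mixtures of greedy and modest demands described in [6] do not survive, and no correlation in the pairing is needed to remove them.

The results for decreasing rates also cover cumulative reinforcement. Suppose that a subject responds in proportion to a density of propensities with initial mass $N_i>0$, and that each reward adds $k_i(\cdot-A_{i,n})$ to this density. This is the continuous form of the Roth–Erev rule [8] with local experimentation, unit rewards and no forgetting. It satisfies Axiom B4 with

$$\theta_{i,n}=\Big(N_i+1+\sum_{l<n}E_{i,l}\Big)^{-1}.$$

The conditional probability of reward is always at least $\lambda_0$, so almost surely $\theta_{i,n}$ is of order $1/n$. Theorems 2 and 4(b) therefore apply to this rule, with no learning parameter to be taken small.

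We close with the limits of what has been proved. For constant rates, the learning rates are made small after the widths are fixed. We have not estimated how $\theta_0$ and $t_0$ depend on the widths, and we make no claim about the opposite order of limits. For a curved frontier we have shown that all stationary pairs concentrate at one point, but not that there is only one such pair. Finally, Equation 4 uses the log-concavity of the smearing, the absence of reward after disagreement, and the fact that each bargain has two parties. Bargains among three or more subjects remain open.
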